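# Combining Experimental and Historical Data without Harm: log log n Past Windows Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Historical control data can sharpen the estimate of an average treatment effect. But if rewards may have shifted, any method with a non-vanishing gain loses to the experimental-data-only estimator at some shift. We show that this trade-off disappears in two situations: when the launch date is randomized and the environment drifts arbitrarily, and when the launch date is fixed and the drift is stationary with an arbitrary unknown law.

Cut time into $K$ windows, each able to hold an experiment of size $n$. We construct an estimator whose mean square error is strictly below that of the experimental-data-only estimator, in finite samples and without a parametric model. It obtains a fraction $1-o(1)$ of the gain of the oracle weight, uniformly over all sizes of shift, as soon as $K-\log_2\log n\to\infty$. If $K-\log_2\log n\to-\infty$, no harmless estimator obtains a positive fraction. A second harmless estimator matches every smooth data-dependent weighting rule when $K/\log\log n\to\infty$, and this condition is also necessary.

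## 1. Introduction

**Motivation.** A platform that tests a new policy usually holds a long record of its current one. The experimental-data-only (EDO) estimator of the average treatment effect (ATE) ignores this record. Using the record lowers the variance, but it adds bias if rewards have shifted. One would like an estimator that is never worse than EDO and does as well as the best weighting of the two sources.

Li et al. (2024) pursue this goal with two weighted estimators. Their non-pessimistic estimator can have a large mean square error (MSE) under a moderate shift. Their pessimistic estimator matches the oracle only in order of magnitude under a small shift. They also describe a hybrid that performs well throughout, but it must be told the regime of the shift. They leave open how to proceed without that knowledge.

**Challenge.** For one experiment at a fixed date, with a fixed unknown shift, the goal is out of reach. The ATE is a scalar, and the usual estimator of a scalar normal mean is admissible (see Oberst et al., 2023). Recent work therefore optimizes the trade-off between gain and harm.

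A historical record also shows how borrowing *would have performed* at earlier dates. Exploiting this is difficult. Successive shifts need not be exchangeable or mixing, and a quiet period can end exactly when the experiment begins. Moreover, "never worse" leaves no room for an error term.

**Contributions.** We require only that the launch date is not tailored to the drift: either the date is randomized, or the drift is stationary. The MSE is averaged over the date or over the drift, respectively.

**Methodologically,** we replay placebo experiments on past windows and keep a *credit*, a conservative account of the MSE saved so far. The estimator never risks more than its credit. A monotone correction of size $\lambda$ can lose at most $\lambda^2$, while it can gain order $\lambda$. A tiny credit $W$ can therefore grow to about $\sqrt W$ in one window.

**Theoretically,** we prove exact dominance over EDO together with oracle inequalities, and we determine how much history they require. Table 1 gives a summary.

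*Table 1. What an estimator can achieve if it is never worse than EDO.*

| Setting | Achievable performance |
|---|---|
| Fixed date and arbitrary drift, any $K$ | Vanishing gain |
| Random date or stationary drift, $K-\log_2\log n\to-\infty$ | Vanishing gain |
| Same, $K-\log_2\log n\to+\infty$ | Oracle weight, for zero, small, moderate and large shifts |
| Same, $K/\log\log n\to\infty$ (also necessary) | Best smooth data-dependent weight |

## 2. Related Work

**Data integration in causal inference.** Li et al. (2023) give the efficient estimator under no reward shift. For an unknown shift, the trade-off between gain and harm goes back to Efron and Morris (1971) and Bickel (1983). Chen et al. (2021) obtain minimax rates. Armstrong et al. (2025) minimize the worst-case risk ratio to an oracle, and Yao and Yin (2026) extend this to function-valued shifts. Lin et al. (2026) take a sensitivity-analysis approach. These works treat the shift as one fixed unknown, and in that formulation the trade-off cannot be removed.

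**Shrinkage and compound decisions.** The James and Stein (1961) phenomenon gives dominance for vector targets (Green and Strawderman, 1991; Rosenman et al., 2023). In a Gaussian model with exchangeable shifts, it would improve the last coordinate using a bounded number of windows. Theorem 3 shows that this fails under stationarity. Rules that use only past data are studied by Samuel (1965) and Greenshtein et al. (2014), whose guarantees are asymptotic in the length of the sequence.

**Online learning.** Even-Dar et al. (2008), Kapralov and Panigrahy (2011) and Sani et al. (2014) compete with the best expert while losing almost nothing to a benchmark. Their stakes grow geometrically, which here would take order $\log n$ windows. We borrow this device in the second stage of our hybrid estimator.

Three other ingredients also have precedents:

1. The main stage of our weighted estimator has the form of the forecaster of Vovk (2001) and Azoury and Warmuth (2001).
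2. Averaging over starting points is a standard conversion of cumulative bounds (Yang and Barron, 1999; Han et al., 2023).
3. Randomizing the time of a prediction appears in Drucker (2013) and Qiao and Valiant (2019).

To our knowledge, the exact dominance results and the matching $\log\log n$ thresholds are new.

## 3. Estimators in the Non-dynamic Setting

**Summary.** We write each combined estimator as EDO plus a correction. We then give two recursions that choose the correction from earlier windows.

**Data.** Time is divided into windows $k=1,\dots,K$. An experiment in window $k$ would yield $n$ i.i.d. pairs. Each pair holds a treated observation $(S^1,R^1)$ and an independent control observation $(S^0,R^0)$, with the same context law. The laws of contexts and rewards may change between windows.

Windows before the launch run under control. In each of them we therefore see the $n$ observations that would have formed the control arm.

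**Objective.** The target is the ATE $\tau_k$ of the window in which the experiment runs. We measure an estimator by
$$\operatorname{Gain}(\hat\tau)=n\{\operatorname{MSE}(\hat\tau_e)-\operatorname{MSE}(\hat\tau)\},$$
where $\hat\tau_e$ is the EDO estimator.

**Two base estimators.** Take the doubly robust estimators of Li et al. (2024), with propensity $1/2$ and with the same control reward model $r_h$ for both sources. Let $\bar r$ be the average of $r_h$ and the treated reward model. Let $H_k$ be the density-ratio-weighted mean of $R-r_h(S)$ over a historical sample collected before window $k$. For each pair put
$$U=\{R^1-\bar r(S^1)\}-\{R^0-\bar r(S^0)\},\qquad D=R^0-r_h(S^0)-H_k .$$
With bars denoting averages over the $n$ pairs, the EDO and historical-data-based estimators are
$$\hat\tau_{e,k}=\bar U_k,\qquad \hat\tau_{h,k}=\bar U_k+\bar D_k .$$
Define
$$x_k=\sqrt n\,\bar D_k,\qquad Z_k=\sqrt n(\tau_k-\bar U_k),\qquad \gamma_k=-\operatorname{Cov}(U,D).$$
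Here $\gamma_k$ is the covariance of $R^0-\bar r(S^0)$ and $R^0-r_h(S^0)$ within window $k$. Let $\hat\gamma_k$ be their empirical covariance. Both $x_k$ and $\hat\gamma_k$ use control observations only.

We rescale rewards so that $U$, $D$ and these two residuals lie in $[-1,1]$. We let $v>0$ be a known lower bound on $\gamma_k$.

A *rule* is a function $g:\mathbb R\to\mathbb R$. In window $k$ it gives the estimator $\hat\tau_g=\hat\tau_{e,k}+g(x_k)/\sqrt n$. The weighted estimator $\hat\tau_w=w\hat\tau_e+(1-w)\hat\tau_h$ corresponds to $g(x)=(1-w)x$. The *oracle weight* $w^*$ minimizes its MSE over $w\in\mathbb R$.

A *procedure* consists of weights $p_k>0$, with sum $P$, and rules $g_k$ computed from $(x_j,\hat\gamma_j)_{j<k}$.

**Definition 1 (Launch protocols).** A procedure yields an estimator in either of two ways.

* **(R) Random date, arbitrary drift.** Draw $J$ independently of everything else, with $\mathbb P(J=k)=p_k/P$. Launch in window $J$ and report $\hat\tau_{e,J}+g_J(x_J)/\sqrt n$.
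* **(S) Fixed date, stationary drift.** Suppose $(Z_k,x_k,\hat\gamma_k)_{k\le K}$ is stationary, and launch in window $K$. Let $g^{(j)}$ be the $j$-th rule of the procedure when it is started in window $K-j+1$. Report $\hat\tau_{e,K}+\sum_j p_j\,g^{(j)}(x_K)/(P\sqrt n)$.

*Remark 1.* The condition in (S) holds if the laws governing the windows form a stationary process, the windows are sampled independently given those laws, and $H_k$ is a fixed function of a fixed number of preceding windows. No mixing or ergodicity is needed. Regime changes, long memory and seasonality with a random phase are allowed.

**The proposed estimators.** The first estimator builds up credit and then learns the oracle weight.

**Definition 2 (Safe weighted estimator).** Let $L=\lceil\log_2\log_2(2n)\rceil$ and $K=L+1+M$ with $M\ge1$. The estimator $\hat\tau_{\rm SW}$ uses the weights $p_k=\min(1,2^{k-L-2})$ and the following rules.

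1. *Seed.* Set $g_1(x)=vx/n$ and $V_1=2n$.
2. *Start-up.* For $2\le k\le L+1$, with $\alpha=p_k$ and $V=V_{k-1}$, set
$$g_k(x)=\frac{v}{\sqrt{2V}}\,\frac{x}{(1+x^2)^{(1-\alpha)/2}(V+x^2)^{\alpha/2}},\qquad V_k=\frac8\alpha V^{(1+\alpha)/2}(1+x_k^2)^{(1-\alpha)/2}.$$
3. *Main stage.* Let $Q_k=1+\sum_{j\le k}p_jx_j^2$ and $a_{L+1}=v^2Q_{L+1}/V_{L+1}$. For $k\ge L+2$, let $c_k>0$ solve $c_k^2+4c_k=a_{k-1}$, and set
$$g_k(x)=\frac{c_kx}{Q_{k-1}+x^2},\qquad a_k=a_{k-1}+2c_kd_k,\qquad d_k=(\hat\gamma_k-13/\sqrt n)_+ .$$

A single weight is a weak benchmark when most shifts are small and a few are large. The second estimator competes with weights that depend on $x$. For $\Lambda\ge1$, let $\mathcal G_\Lambda$ be the set of $g$ in the Sobolev space $H^2(\mathbb R)$ such that
$$\max\{|g(x)|,|g'(x)|,|g''(x)|\}\le \Lambda/(1+|x|)\quad\text{almost everywhere.}$$
Following Stein (1981), estimate the gain of $g$ in window $k$ by
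$$\hat G_k(g)=2\hat\gamma_kg'(x_k)-g(x_k)^2-10\Lambda/\sqrt n .$$
Let $h_1=0$, and let $h_{k+1}$ be the $H^2$-projection of $h_k+K^{-1/2}\nabla\hat G_k(h_k)$ onto $\mathcal G_\Lambda$.

**Definition 3 (Safe hybrid estimator).** Let $\ell$ be the least integer with $\ell\ge\max(2,K^{1/3})$ and $ve^{\ell/6}\ge\sqrt2(1+\ell^2)^{3/2}$. Put $\Gamma=4\Lambda^2$ and $s(W)=\min\{1,W/(\Gamma\ell)\}$.

The estimator $\hat\tau_{\rm SH}$ uses $p_k=1$, $g_1(x)=vx/n$ and $W_1=v^2/n$. For $k\ge2$, write $W=W_{k-1}$.

1. If $W<e^{-\ell}$, set $g_k(x)=\sqrt{W/2}\;x/\sqrt{1+x^2}$ and $W_k=W/2+vg_k'(x_k)$.
2. Otherwise, set $g_k=s(W)h_k$ and $W_k=W+s(W)\hat G_k(h_k)$.

## 4. Extension to Sequential Decision Making

The theory uses only the variables $(U,D)$, so it covers two sequential designs.

**Whole-day assignment.** Suppose each day runs entirely under one policy. Take $S$ to be the initial state and $R$ the rescaled cumulative reward. Section 3 then applies with control-only history, for any horizon and without a Markov assumption.

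**Switching within a day.** Let a unit be one day. Let $U$ be the double reinforcement learning estimating function (Kallus and Uehara, 2020), and let $U+D$ be its historical counterpart from Li et al. (2024, Appendix C). Under their doubly robust specification, $U$ is unbiased.

In this design $x_k$ and $\hat\gamma_k$ require experimental data, so the earlier windows must have hosted experiments, possibly of other policies. Protocol (R) can then also be read as a guarantee on the weighted total MSE of that series of experiments.

## 5. Theoretical Properties

**Summary.** Theorems 1 and 2 give dominance and oracle inequalities. Theorem 3 limits every estimator. Corollaries 1 and 2 combine them into thresholds.

**Assumption 1 (Sampling).** There is a filtration $(\mathcal F_k)$ such that $(U_{k,i},D_{k,i})_{i\le n}$ are $\mathcal F_k$-measurable and, given $\mathcal F_{k-1}$, are i.i.d. in $[-1,1]^2$ with $\mathbb E(U_{k,i}\mid\mathcal F_{k-1})=\tau_k$.

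**Assumption 2 (Non-degeneracy).** We have $\gamma_k=-\operatorname{Cov}(U_{k,1},D_{k,1}\mid\mathcal F_{k-1})\ge v$, and $n\ge169/v^2$.

**Assumption 3 (Covariance estimate).** The estimate $\hat\gamma_k\in[-1,1]$ is $\mathcal F_k$-measurable, and $\mathbb E\{(\hat\gamma_k-\gamma_k)^2\mid\mathcal F_{k-1}\}\le9/n$.

*Remark 2.* The field $\mathcal F_{k-1}$ contains the unknown law of window $k$, which may depend on the past in any way. Nothing beyond boundedness is assumed about the mean of $D$, which carries the shift.

In Section 3, if $\bar r-r_h$ is constant, then $\gamma_k\ge\mathbb E\operatorname{Var}(R^0\mid S^0)$. Assumption 2 then holds whenever the reward noise is bounded below and $n$ is large. Assumption 3 holds for the empirical covariance of any two $[-1,1]$-valued variables, because each of its three sample means contributes an $L^2$ error of at most $n^{-1/2}$.

### 5.1 Properties of the Safe Weighted Estimator

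**Theorem 1 (Dominance and the oracle weight).** Under Assumptions 1–3 and either protocol, $\operatorname{MSE}(\hat\tau_{\rm SW})<\operatorname{MSE}(\hat\tau_e)$. Moreover,
$$\operatorname{Gain}(\hat\tau_{\rm SW})\ \ge\ (1-\eta)\operatorname{Gain}(\hat\tau_{w^*}),\qquad \eta=C_v\Big\{\frac{\log(M+1)}{M}+\frac1{\sqrt n}\Big\},$$
where $C_v$ depends only on $v$.

The bound is multiplicative, so it remains informative when the shift is large and the oracle gains little. Since $\operatorname{Gain}(\hat\tau_{w^*})\le1$, it also gives
$$\operatorname{MSE}(\hat\tau_{\rm SW})\le\operatorname{MSE}(\hat\tau_{w^*})+\eta/n .$$

Suppose that all windows have the same variances and the same absolute mean shift, as under a linear trend. Then $w^*$ is the oracle weight of Li et al. (2024) for that shift. Theorem 1 gives their oracle property in all four of their regimes at once.

*Remark 3.* If a gain as low as $-\varepsilon$ is tolerated, with $\varepsilon\le1/2$, one may take $V_1=2/(\varepsilon+1/n)$ and $L=\lceil\log_2\log_2V_1\rceil$. Both lower bounds on the gain then hold after subtracting $\varepsilon$.

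### 5.2 Properties of the Safe Hybrid Estimator

**Theorem 2 (Dominance and the best rule).** Under Assumptions 1–3 and either protocol, $\operatorname{MSE}(\hat\tau_{\rm SH})<\operatorname{MSE}(\hat\tau_e)$. Moreover,
$$\operatorname{Gain}(\hat\tau_{\rm SH})\ \ge\ \sup_{g\in\mathcal G_\Lambda}\operatorname{Gain}(\hat\tau_g)-C_{v,\Lambda}\Big\{\frac{\log\log n}{K}+\frac1{K^{1/3}}+\frac1{\sqrt n}\Big\}.$$

With population variances, the two estimators of Li et al. (2024) use the rules $\gamma x/\{\sigma^2+(|x|+u)^2\}$. Here $v\le\gamma\le1$, $\sigma\ge v$, and $u\ge0$ is the degree of pessimism. These rules all lie in $\mathcal G_\Lambda$ for a $\Lambda$ depending only on $v$.

For larger $\Lambda$, the class also contains smooth rules that pool below a threshold and discard the history above it. The safe hybrid matches the best of them without being told the regime.

### 5.3 Necessity of log log n Windows

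Consider binary rewards without contexts. Window $k$ has a parameter $t_k\in[-1/2,1/2]$. The treated mean is $(1+t_k)/2$ and the control mean is $(1-t_k)/2$, so $\tau_k=t_k$.

Take $U=R^1-R^0$ and $D=R^0-1/2$, which corresponds to an unlimited historical sample with mean $1/2$. Assumptions 1–3 hold with $v=3/16$ for large $n$, and $t_k=0$ means no shift.

Let $\varpi(t)=2\cos^2(\pi t)$, a density on $[-1/2,1/2]$. For an integer $r\ge1$, define a stationary law $\Pi_r$ as follows. Every $r$-th parameter is zero, with a uniform phase, and the others are i.i.d. from $\varpi$. Under $\Pi_1$ there is never a shift.

**Theorem 3 (Lower bound).** Let $\hat\tau$ be any estimator, possibly randomized, based on the experiment in window $K$ and the exact values of $t_1,\dots,t_{K-1}$. Suppose $\operatorname{Gain}(\hat\tau)\ge-\varepsilon$ under every stationary law of $(t_k)$, where $\varepsilon\ge0$. Then, under $\Pi_r$,
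$$\operatorname{Gain}(\hat\tau)\le C\delta\log(e/\delta),\qquad \delta=\big[\min\{1,K(\varepsilon+1/n)\}\big]^{2^{-\lceil K/r\rceil}},$$
where $C$ is absolute.

Exact parameters are at least as informative as any amount of data from those windows. The scarce resource is thus the number of windows, whatever their sample sizes.

The bound also covers any randomized launch whose gain is at least $-\varepsilon$ for all sequences $(t_k)$. Indeed, drawing $J$ and applying that design to the last $J$ windows gives a fixed-date estimator with the same gain under stationary laws.

Call an estimator *safe* if its gain is nonnegative throughout the model of its protocol. Fix $v\le3/16$ and $\Lambda\ge1$, and let $n\to\infty$.

**Corollary 1 (Threshold for the oracle weight).** If $K-\log_2\log n\to+\infty$, a safe estimator obtains a fraction $1-o(1)$ of the oracle gain, uniformly over the model. If $K-\log_2\log n\to-\infty$, every safe estimator obtains a fraction $o(1)$ under $\Pi_1$.

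**Corollary 2 (Threshold for the hybrid).** There is a safe estimator whose gain is uniformly at least $\sup_{g\in\mathcal G_\Lambda}\operatorname{Gain}(\hat\tau_g)-o(1)$ if and only if $K/\log\log n\to\infty$.

*Remark 4 (Scope).* Some averaging over the date or the drift is unavoidable. Suppose an estimator at a fixed date has nonnegative gain for every sequence $(t_k)$. Then Lemma 3 bounds its gain at $t\equiv0$ by $C\sqrt{\log n/n}$, for every $K$.

Our results concern MSE and do not provide confidence intervals. The constants and the rates in $M$ and $K$ are not optimized, and we report no numerical experiments.

## Appendix A. Proofs of the Theorems in Section 5

### A.1 Notation and Auxiliary Lemmas

Write $\mathbb E_k$ for expectation given $\mathcal F_{k-1}$. The letter $C$ denotes an absolute constant that may change between occurrences. Put
$$G_k(g)=Z_k^2-\{Z_k-g(x_k)\}^2=2Z_kg(x_k)-g(x_k)^2 .$$
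This is $n$ times the squared error saved by $g$ in window $k$. The assumptions imply
$$\mathbb E_kZ_kx_k=\gamma_k\in[v,1],\qquad \mathbb E_kx_k^2\ge\gamma_k^2\ge v^2,\qquad x_k^2\le n,\qquad 13/\sqrt n\le v .$$

**Lemma 1.** Under either protocol, the estimator of a procedure has gain at least $P^{-1}\sum_kp_k\mathbb EG_k(g_k)$. A fixed rule $g$ has gain exactly $P^{-1}\sum_kp_k\mathbb EG_k(g)$.

**Lemma 2.** Let $g$ and $f>0$ be $\mathcal F_{k-1}$-measurable functions, with $g'$ locally absolutely continuous.

(i) If $|g''|\le f$ and $\log f$ is $3/2$-Lipschitz, then
$$|\mathbb E_kZ_kg(x_k)-\gamma_k\mathbb E_kg'(x_k)|\le2n^{-1/2}\,\mathbb E_kf(x_k).$$

(ii) If $|g|\le\lambda$, $g'>0$ and $\log g'$ is $3/2$-Lipschitz, then $\mathbb E_kG_k(g)\ge v\,\mathbb E_kg'(x_k)-\lambda^2$.

(iii) If $\log f$ is $1$-Lipschitz, then $\mathbb E_k\{|\hat\gamma_k-\gamma_k|f(x_k)\}\le9n^{-1/2}\,\mathbb E_kf(x_k)$.

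**Lemma 3.** Let $\xi_1,\dots,\xi_m$, $m\ge2$, be i.i.d. signs with mean $t\in[-1/2,1/2]$. For a possibly randomized estimator $\hat t$, let
$$T(t)=m\{\mathbb E_t(\bar\xi-t)^2-\mathbb E_t(\hat t-t)^2\}.$$

(i) $\int T\varpi\le C/m$.

(ii) If $T\ge-\varepsilon$ on $[-1/2,1/2]$, where $1/m\le\varepsilon\le1$, then $T(0)\le C\sqrt{\varepsilon\log(e/\varepsilon)}$.

### A.2 Proof of Theorem 1

Define the credit by $W_0=0$, by $W_k=p_{k+1}v^2/V_k$ for $1\le k\le L+1$, and by $W_k=a_k/Q_k$ for $k\ge L+1$. The last two definitions agree at $k=L+1$. Note that $V_k\ge1$ and $Q_k\ge1$.

**Step 1: the credit is covered by real gains.** We show that
$$\mathbb E_kW_k\le W_{k-1}+p_k\mathbb E_kG_k(g_k),\qquad 1\le k\le K. \tag{1}$$

*Seed.* Since $x_1^2\le n$, we have $\mathbb E_1G_1(g_1)\ge2v^2/n-v^2/n=W_1/p_1$.

*Start-up.* Let $\alpha=p_k$, $V=V_{k-1}$, $\lambda=v/\sqrt{2V}$ and $z=1+x^2$. Then $|g_k|\le\lambda$, and
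$$g_k'(x)=\lambda z^{-(1-\alpha)/2}(V+x^2)^{-\alpha/2}\Big\{\frac{1-\alpha}{z}+\frac{\alpha V}{V+x^2}\Big\}.$$
Both $\log z$ and $\log(V+x^2)$ are $1$-Lipschitz. The logarithm of the factor in braces is therefore $1$-Lipschitz, and that of the remaining factor is $1/2$-Lipschitz. Lemma 2(ii) gives
$$\frac{v^2}V+\mathbb E_kG_k(g_k)\ge\mathbb E_k\Big\{\frac{v^2}{2V}+vg_k'(x_k)\Big\}.$$
For every $x$,
$$\frac{v^2}{2V}+vg_k'(x)\ge\frac\alpha4\,v^2V^{-(1+\alpha)/2}z^{-(1-\alpha)/2}.$$
If $z>V$, the first term on the left suffices. If $z\le V$, the second suffices, because $V+x^2\le2V$ and the factor in braces is at least $\alpha/2$. At $x=x_k$ the right side equals $2v^2/V_k$. Multiplying by $p_k=p_{k+1}/2$ proves (1).

*Main stage.* Write $a=a_{k-1}$, $c=c_k$ and $y=x_k^2/Q_k$. Then
$$g_k'(x_k)=\frac{c(1-2y)}{Q_k},\qquad g_k(x_k)^2=\frac{c^2y}{Q_k},\qquad W_{k-1}=\frac{a}{(1-y)Q_k}\ge\frac{a(1+y)}{Q_k}.$$
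Since $g_k(x)=c\operatorname{Re}(x+i\sqrt{Q_{k-1}})^{-1}$, we have $|g_k''(x)|\le2c/(Q_{k-1}+x^2)$. This bound has a $1$-Lipschitz logarithm, so Lemma 2(i) gives
$$W_{k-1}+\mathbb E_kG_k(g_k)\ge\mathbb E_k\frac{a+2c(\gamma_k-4/\sqrt n)+(a-c^2-4c\gamma_k)y}{Q_k}.$$
The coefficient of $y$ equals $4c(1-\gamma_k)\ge0$.

Since $\gamma_k\ge13/\sqrt n$, we also have $d_k\le\gamma_k-13/\sqrt n+|\hat\gamma_k-\gamma_k|$. By Lemma 2(iii),
$$\mathbb E_k(d_k/Q_k)\le(\gamma_k-4/\sqrt n)\,\mathbb E_k(1/Q_k).$$
This proves (1). Summing (1) and using Lemma 1 yields
$$P\operatorname{Gain}(\hat\tau_{\rm SW})\ge\mathbb E(a_K/Q_K)>0, \tag{2}$$
which is the dominance claim.

**Step 2: the start-up removes the dependence on $n$.** For $1\le k\le L+1$, let $\Theta_k=\prod_{j=k+1}^{L+1}(1+p_j)/2$. Since $\sum_{j\le L+1}p_j<1$, we have $\Theta_k\le2ep_k$. Unrolling the recursion gives
$$V_{L+1}=V_1^{\Theta_1}\cdot\prod_{k=2}^{L+1}(8/p_k)^{\Theta_k}\cdot\prod_{k=2}^{L+1}(1+x_k^2)^{\Theta_k-\Theta_{k-1}}.$$
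The first factor is at most $2^e$, because $\Theta_1\le e2^{-L}$ and $2^L\ge\log_2V_1$. The second is at most $\exp\{2e\sum_{i\ge1}2^{-i}\log2^{i+3}\}$, an absolute constant.

For the third factor, apply the weighted arithmetic–geometric mean inequality, placing the remaining weight $\Theta_1$ on the number $1$. This bounds it by
$$1+\sum_{k=2}^{L+1}(\Theta_k-\Theta_{k-1})x_k^2\le2eQ_{L+1}.$$
Thus $V_{L+1}\le CQ_{L+1}$ on every sample path. It follows that $a_{L+1}\ge v^2/C$ and $c_{L+2}\ge v^2/C$.

**Step 3: growth in the main stage.** Define $c_{K+1}$ from $a_K$ in the same way as the earlier $c_k$, and let $\Delta=c_{k+1}-c_k\ge0$. The recursion reads
$$\Delta(2c_k+\Delta+4)=2c_kd_k .$$
Since $0\le d_k\le1$, it follows that $\Delta\le1$ and $\Delta\le c_k/2$. Using $\log(1+u)\ge2u/3$ on $[0,1/2]$,
$$d_k=\Delta+\frac{\Delta(\Delta+4)}{2c_k}\le\Delta+4\log\frac{c_{k+1}}{c_k}.$$
Sum over the $M$ windows of the main stage. If $c_{K+1}\le M$, Step 2 gives
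$$c_{K+1}\ge\sum_{k=L+2}^Kd_k-4\log(CM/v^2). \tag{3}$$
If $c_{K+1}>M$, then (3) holds because $\sum d_k\le M$.

**Step 4: comparison with the oracle.** Put
$$A=\sum_kp_k\mathbb E\gamma_k\ge Mv,\qquad B=\sum_kp_k\mathbb Ex_k^2\ge Mv^2 .$$
By Lemma 1, $P\operatorname{Gain}(\hat\tau_{w^*})=\max_u(2uA-u^2B)=A^2/B$.

We have $\mathbb Ed_k\ge\mathbb E\gamma_k-16/\sqrt n$, and the first $L+1$ windows contribute at most $1$ to $A$. So (3) gives $\mathbb Ec_{K+1}\ge A-\rho$, where
$$\rho=1+16M/\sqrt n+4\log(CM/v^2).$$
By $a_K\ge c_{K+1}^2$ and the Cauchy–Schwarz inequality,
$$\mathbb E\frac{a_K}{Q_K}\ge\frac{(\mathbb Ec_{K+1})^2}{\mathbb EQ_K}\ge\frac{(A-\rho)_+^2}{1+B}\ge\frac{A^2}B\Big(1-\frac{2\rho}{Mv}-\frac1{Mv^2}\Big).$$
Together with (2), this proves the theorem.

For Remark 3, the only change is that (1) at $k=1$ holds with an extra $\varepsilon$ on the right. Since $P\ge1$, the gain bounds decrease by at most $\varepsilon$. ∎

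### A.3 Proof of Theorem 2

For $g\in\mathcal G_\Lambda$ we have $|\hat G_k(g)|\le\Gamma$. If $g$ is also $\mathcal F_{k-1}$-measurable, Lemma 2(i) with $f=\Lambda$ and Assumption 3 give
$$\mathbb E_kG_k(g)-20\Lambda/\sqrt n\le\mathbb E_k\hat G_k(g)\le\mathbb E_kG_k(g). \tag{4}$$

**Step 1: dominance.** In both cases of Definition 3, $W_k\ge W_{k-1}/2>0$. With $W_0=0$, inequality (1) holds in every window:

* For $k=1$, it is the seed calculation above.
* In case 1, it is Lemma 2(ii).
* In case 2, it follows from (4) and from $G_k(sh)\ge sG_k(h)$ for $s\in[0,1]$.

Hence $K\operatorname{Gain}(\hat\tau_{\rm SH})\ge\mathbb EW_K>0$.

**Step 2: a potential function.** Let $F=F_1+F_2$, where
$$F_1(W)=\int_{e^{-\ell}}^{\max(W,e^{-\ell})}\frac{du}{s(u)},\qquad F_2(W)=-3\Gamma\log\max\{\log(1/W),\ \ell/2\}.$$
Both functions are nondecreasing. We claim that, for $k\ge2$,
$$F(W_k)-F(W_{k-1})\ge\hat G_k(h_k)-7\Gamma/\ell . \tag{5}$$
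Write $W=W_{k-1}$ and $b=\hat G_k(h_k)$. Since $W_k\ge W/2$, the function $F_2$ decreases by at most $6\Gamma\log2/\ell\le5\Gamma/\ell$. There are three cases.

*Suppose $W\ge e^{-\ell}$.* Then $|W_k-W|\le W/\ell$, so $|s(W)/s(u)-1|\le2/\ell$ for $u$ between $W$ and $W_k$. Therefore
$$F_1(W_k)-F_1(W)\ge\int_W^{W_k}\frac{du}{s(u)}\ge b-2\Gamma/\ell .$$

*Suppose $W<e^{-\ell}$ and $|x_k|\ge\ell$.* Then $F_1$ does not decrease, and $b\le2|h_k'(x_k)|\le\Gamma/\ell$.

*Suppose $W<e^{-\ell}$ and $|x_k|<\ell$.* Again $F_1$ does not decrease. The choice of $\ell$ gives $W_k\ge\sqrt W e^{-\ell/6}\ge W^{2/3}$. Hence $F_2$ increases by at least $3\Gamma\log(3/2)\ge\Gamma\ge b$.

This proves (5). We also have
$$F_1(W_K)-F_1(W_1)\le W_K+\Gamma\ell\{\ell+\log(\Gamma\ell)\},\qquad F_2(W_K)-F_2(W_1)\le3\Gamma\log\log(n/v^2).$$
Since $K^{1/3}\le\ell\le K^{1/3}+C_v$, summing (5) yields
$$W_K\ge\sum_{k=1}^K\hat G_k(h_k)-C_{v,\Lambda}(K^{2/3}+\log\log n). \tag{6}$$

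**Step 3: comparison with a fixed rule.** We use the regret bound of Zinkevich (2003). Consider projected gradient ascent with step $\theta$, started at $0$, on a closed convex set in a Hilbert space. If the $K$ objectives are concave with gradient norms at most $N$, its regret against any $g$ in the set is at most $\|g\|^2/(2\theta)+\theta KN^2/2$.

The set $\mathcal G_\Lambda$ is closed and convex in $H^2$, and $\|g\|^2\le6\Lambda^2$ on it. The maps $g\mapsto g(x)$ and $g\mapsto g'(x)$ have norm at most $1$. So $\hat G_k$ is concave with gradient norm at most $4\Lambda$ on this set. Consequently, for every $g\in\mathcal G_\Lambda$,
$$\sum_k\hat G_k(h_k)\ge\sum_k\hat G_k(g)-11\Lambda^2\sqrt K .$$
Insert this in (6), take expectations, and apply (4) and Lemma 1. ∎

### A.4 Proof of Theorem 3

Map each treated reward to $2R^1-1$ and each control reward to $1-2R^0$. The experiment becomes $m=2n$ i.i.d. signs with mean $t_K$, and $\hat\tau_e$ is their average. Lemma 3 therefore applies, with $T$ equal to twice the gain.

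Call a parameter *fresh* if it is an independent draw from $\varpi$. By Lemma 3(i), the expected gain at a fresh parameter is at most $C/n$, whatever precedes it.

Let $I=\lceil K/r\rceil-1$. For $0\le j\le I$, let $T_j(t)$ be twice the gain in the following situation:

* the current parameter is $t$;
* the parameters at lags $r,2r,\dots,jr$ are zero;
* the remaining parameters among the $K-1$ past ones are fresh.

The law of this past does not depend on $t$. Hence $T_j$ is the function $T$ of Lemma 3 for some randomized estimator.

**Step 1: harm is limited by earlier gains.** Fix $j\le I$ and $t$. Form a block consisting, in order, of:

1. $K$ fresh parameters;
2. $j$ groups, each a zero followed by $r-1$ fresh parameters;
3. the value $t$.

The block has length $K+jr+1\le2K$. Concatenate independent blocks and shift by a uniform phase. The resulting process is stationary, and the gain under it is the average of the gains at the positions of one block.

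The zeros contribute $T_0(0)/2,\dots,T_{j-1}(0)/2$. The last position contributes $T_j(t)/2$. Each fresh position contributes at most $C/n$. The average is at least $-\varepsilon$, so for every $t$,
$$T_j(t)\ge-\varepsilon_j,\qquad \varepsilon_j=C_0K(\varepsilon+1/n)+\sum_{i<j}T_i(0)_+ , \tag{7}$$
where $C_0\ge1$ is absolute.

**Step 2: iteration.** Let $\varphi(u)=u\log(e/u)$, which is increasing on $(0,1]$. For $j\le I+1$, let $\zeta_j=\min(1,\varepsilon_j)$. By (7) and Lemma 3(ii), there is an absolute $C_1\ge1$ such that
$$\zeta_{j+1}\le C_1\sqrt{\varphi(\zeta_j)} .$$
This inequality is trivial when $\zeta_j=1$.

Let $\delta_0=\min\{1,K(\varepsilon+1/n)\}$, $\delta_{j+1}=\sqrt{\delta_j}$ and $C_2=\max(C_0,4C_1^2)$. We show by induction that $\zeta_j\le C_2\varphi(\delta_j)$. This holds at $j=0$.

Suppose it holds at $j$. Treating $\zeta_j\le\delta_j$ and $\zeta_j>\delta_j$ separately gives $\varphi(\zeta_j)\le C_2\delta_j\log^2(e/\delta_j)$. Therefore
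$$\zeta_{j+1}\le C_1\sqrt{C_2}\,\delta_{j+1}\log(e/\delta_j)\le2C_1\sqrt{C_2}\,\varphi(\delta_{j+1})\le C_2\varphi(\delta_{j+1}).$$

Since $T_I(0)\le1$ and $\delta_{I+1}=\delta$, we get $T_I(0)\le\zeta_{I+1}\le C_2\varphi(\delta)$. Under $\Pi_r$, the gain is $T_I(0)/2$ at the zeros and at most $C/n\le C\delta$ at the other positions. ∎

### A.5 Proofs of Corollaries 1 and 2

The positive statements follow from Theorems 1 and 2.

For Corollary 1, the oracle gain under $\Pi_1$ is $\gamma^2/\mathbb Ex^2=1/4$. Take $r=1$ and $\varepsilon=0$ in Theorem 3. Then $\delta\le2\exp(-2^{-K}\log n)$, which tends to zero when $K-\log_2\log n\to-\infty$.

For Corollary 2, suppose $K\le\kappa\log_2\log n$ along a subsequence. Fix an integer $r\ge2\kappa$. Then $\delta\le(K/n)^{1/(2\sqrt{\log n})}\to0$, so every safe estimator has gain $o(1)$ under $\Pi_r$.

Now take $g(x)=x/\{3(1+x^2)\}$, which belongs to $\mathcal G_1$. At a zero parameter its gain is
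$$\mathbb E\{2xg(x)-g(x)^2\}\ge\mathbb E\,xg(x),$$
and the right side has a positive limit by the central limit theorem. At a fresh parameter, $|x|\to\infty$ in probability. So $g(x)\to0$ in $L^2$, and the gain there tends to zero. Thus $\liminf\operatorname{Gain}(\hat\tau_g)>0$ under $\Pi_r$. ∎

## Appendix B. Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** Under (R), condition on $J$. Under (S), stationarity gives $\mathbb EG_K(g^{(j)})=\mathbb EG_j(g_j)$, and the first claim follows from the concavity of $G_K$. For a fixed $g$, stationarity makes $\mathbb EG_k(g)$ the same for all $k$. ∎

**Proof of Lemma 2.** Condition on $\mathcal F_{k-1}$ and drop the index $k$.

(i) Write $x=y+D_1/\sqrt n$, where $y$ is independent of $(U_1,D_1)$. Let $\bar f$ be the supremum of $f$ within distance $n^{-1/2}$ of $y$. Then $\bar f$ depends only on $y$, and
$$\bar f\le e^{3/\sqrt n}f(x)\le\tfrac43f(x).$$
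By symmetry among the units, $\mathbb EZg(x)=\sqrt n\,\mathbb E(\tau-U_1)g(x)$. Taylor's formula gives
$$|g(x)-g(y)-g'(y)D_1/\sqrt n|\le\bar f/(2n).$$
Since $\mathbb E|\tau-U_1|\le1$, we obtain $|\mathbb EZg(x)-\gamma\mathbb Eg'(y)|\le\mathbb E\bar f/(2\sqrt n)$. Also $|g'(y)-g'(x)|\le\bar f/\sqrt n$ and $\gamma\le1$. The total error is at most $3\mathbb E\bar f/(2\sqrt n)\le2\mathbb Ef(x)/\sqrt n$.

(ii) Apply (i) with $f=3g'/2$. This gives $\mathbb EZg(x)\ge(\gamma-3/\sqrt n)\mathbb Eg'(x)\ge(v/2)\mathbb Eg'(x)$.

(iii) If a function $Y$ of independent variables changes by at most $b_i$ when the $i$-th variable changes, then $\mathbb Ee^{\theta(Y-\mathbb EY)}\le\exp(\theta^2\sum_ib_i^2/8)$ (McDiarmid, 1989). Take $Y=\log f(x)$, $b_i=2/\sqrt n$ and $\theta=2$. With Jensen's inequality,
$$\{\mathbb Ef(x)^2\}^{1/2}\le e\cdot e^{\mathbb EY}\le e\,\mathbb Ef(x).$$
The claim follows from Cauchy–Schwarz, Assumption 3 and $3e<9$. ∎

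**Proof of Lemma 3.** The proof uses the differential inequality of Hodges and Lehmann (1951) and the prior of Bickel (1981).

Clipping $\hat t$ to $[-1,1]$ and averaging out its randomization can only increase $T$, so assume both have been done. Put $h=\sqrt m(\bar\xi-\hat t)$, $u=\sqrt m\,t$ and $\beta(u)=\mathbb E_th$. Differentiating the likelihood gives
$$T(t)=2(1-t^2)\beta'(u)-\mathbb E_th^2\le2(1-t^2)\beta'(u)-\beta(u)^2 . \tag{8}$$

(i) Let $q(t)=(1-t^2)\varpi(t)$, which vanishes at $\pm1/2$. Integrate (8) by parts and maximize pointwise over $\beta$:
$$\int T\varpi\,dt\le\int\Big(-\frac{2\beta q'}{\sqrt m}-\beta^2\varpi\Big)dt\le\frac1m\int\frac{(q')^2}{\varpi}\,dt=\frac Cm .$$

(ii) We first bound $\beta$. By (8), $\beta'\ge\beta^2/4$ at every $|u|\le\sqrt m/2$ where $\beta^2\ge2\varepsilon$.

Suppose $|u_0|\le\sqrt m/4$ and $\beta(u_0)\ge\sqrt{2\varepsilon}$. Then $\beta$ increases on $[u_0,\sqrt m/2]$, and $(-1/\beta)'\ge1/4$ there. Hence $\beta(u_0)\le16/\sqrt m$. Negative values are handled in the same way by moving to the left. Thus
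$$|\beta(u)|\le16\sqrt\varepsilon\qquad\text{for }|u|\le\sqrt m/4 . \tag{9}$$

Next we approximate $\beta$ by a polynomial of low degree. The likelihood ratio against $t=0$ is
$$\prod_i(1+t\xi_i)=\sum_jt^j\sigma_j(\xi),$$
where $\sigma_j$ is the $j$-th elementary symmetric polynomial. It satisfies $\mathbb E_0\sigma_j^2=\binom mj\le m^j/j!$. With $\|h\|^2=\mathbb E_0h^2$, the coefficient of $u^j$ in $\beta$ is therefore at most $\|h\|/\sqrt{j!}$ in absolute value.

Let $d=\lceil\log_2(2/\varepsilon)\rceil\le m$ and $R=\sqrt d/4$. For $j>d$,
$$R^j/\sqrt{j!}\le(\sqrt e/4)^j\le2^{-j}.$$
By (9), the degree-$d$ Taylor polynomial $p$ of $\beta$ satisfies $|p|\le16\sqrt\varepsilon+2^{-d}\|h\|$ on $[-R,R]$.

Bernstein's inequality for polynomials of degree at most $d$ states that $|p'(0)|\le(d/R)\max_{[-R,R]}|p|$. Since $\beta'(0)=p'(0)$, the equality in (8) gives
$$T(0)\le128\sqrt{d\varepsilon}+8\sqrt d\,2^{-d}\|h\|-\|h\|^2\le128\sqrt{d\varepsilon}+16\,d\,4^{-d}.$$
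Finally, $4^{-d}\le\varepsilon^2/4$ and $d\le C\log(e/\varepsilon)$. So the right side is at most $C\sqrt{\varepsilon\log(e/\varepsilon)}$. ∎
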